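\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\gated}{\mathrm{gated}}

\title{The Gap Between Distributional and Randomized\\ Expected Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two measures of expected query cost at success probability $p\in(0,1)$: the cost $\cR$ of randomized algorithms on a worst case input, and the cost $\cD$ of deterministic algorithms on a worst case input distribution. Br\^anzei, Paparas, and Recker showed that $\cD/\cR$ tends to $2-p$ for fully adaptive unordered search. This left open a question of Ben-David, Blais, G\"o\"os, and Maystre: is $\cD\le c\,\cR+d$ for some absolute constants $c,d$? For fully adaptive algorithms we prove the following.
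\begin{itemize}
\item For functions with arbitrary range, the answer is no. For every $p$ there are total functions whose ratio is asymptotically at least $1/(2p)$.
\item The order $1/p$ is tight up to an additive term. Every partial function on $n$ bits satisfies $\cD=O(\cR/p+\sqrt n)$. If $1/p$ is not an integer, then $\sqrt n$ can be replaced by a constant that depends only on $p$.
\item For partial Boolean functions, the answer is yes: $\cD\le72\,\cR+2$ for every $p$. The additive constant is optimal, and the multiplicative constant cannot go below $16/7$.
\end{itemize}
For every fixed number of rounds and every $p$, we also give functions with asymptotic ratio at least $1/p$.
\end{abstract}

\section{Introduction}

We study how much more a deterministic algorithm that knows the input distribution may have to pay than a randomized algorithm that must work on every input.

Let $f:X\to Y$, where $X\subseteq\{0,1\}^n$ and $Y$ is finite. An algorithm pays one unit for each input bit that it reads. The \emph{randomized complexity} $\cR_\delta(f)$ is the least worst case expected cost of a randomized algorithm with error at most $\delta$ on each input. The \emph{distributional complexity} $\cD_\delta(f)$ is the expected cost, under the hardest distribution, of the best deterministic algorithm with error at most $\delta$ under that distribution.

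Yao~\cite{Yao} proved $\cD_{2\delta}(f)\le2\cR_\delta(f)$. Keeping the \emph{same} error on both sides is harder, since a randomized algorithm may owe its success to a few very expensive runs. Ben-David, Blais, G\"o\"os, and Maystre~\cite{BBGM} raised the following question, which we take in the form reported in~\cite{BPR}. Are there constants $c,d$ such that
\begin{equation}\label{eq:question}
\cD_\delta(f)\le c\cdot\cR_\delta(f)+d\qquad\text{for all partial functions $f$ and all $\delta>0$?}
\end{equation}

Br\^anzei, Paparas, and Recker~\cite{BPR} analyzed unordered search with success probability $p=1-\delta$. With $k$ rounds of queries, they found that the ratio of the two complexities tends to
\begin{equation}\label{eq:old}
1+\frac{(k-1)(1-p)}{k+1},
\end{equation}
which becomes $2-p$ for fully adaptive algorithms. Hence \eqref{eq:question} requires $c\ge2$. We know of no larger asymptotic gap in the literature.

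We show that the gap can be of order $1/p$ and that, up to additive terms, it is never larger. We also settle \eqref{eq:question}: it is false for arbitrary ranges, which is the setting of~\cite{BPR}, and true for Boolean functions.

\subsection{Our results}

\paragraph{Notation.}
A deterministic algorithm is a decision tree that never repeats a query. It may give up, which counts as an error. A randomized algorithm is a distribution over the finitely many such trees. Writing $cost$ for the expected number of queries,
\[
\cR_\delta(f)=\inf_A\max_{x\in X}cost(A,x),\qquad
\cD_\delta(f)=\sup_\mu\min_T cost(T,\mu).
\]
Here $A$ has error at most $\delta$ on each $x\in X$, $\mu$ is a distribution on $X$, and the tree $T$ has error at most $\delta$ under $\mu$. We write $\cR^k_\delta$ and $\cD^k_\delta$ when the queries are issued in $k$ batches, each depending only on the answers to earlier batches. The value $k=\infty$, or no superscript, means full adaptivity. The $i$-th unit vector is $e_i$.

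\subsubsection{Search problems with a large gap}

\begin{definition}[Gated search]
The input consists of $x\in\{0,1\}^n$ and a string $y$ made of $m$ blocks of $N=n\lceil\sqrt n\rceil$ bits each. If $x=0$, then $\gated_{n,m}(x,y)=0$. Otherwise the value is the index of the first block of $y$ that contains a $1$, or $1$ if $y=0$.
\end{definition}

\begin{theorem}[Gated search]\label{thm:gated}
Fix $p\in(0,1)$ and $k\in\{1,2,\ldots,\infty\}$. Let $m=\lfloor1/p\rfloor$, $\lambda=m+1-1/p\in(0,1]$, and $\kappa=\frac12(1-\frac1k)$. Then
\[
\liminf_{n\to\infty}\frac{\cD^k_{1-p}(\gated_{n,m})}{\cR^k_{1-p}(\gated_{n,m})}\ \ge\ \frac1p-\kappa m\lambda\ \ge\ \frac1{2p},
\]
and the numerator is $\Omega_p(n)$.
\end{theorem}

The bound exceeds $2-p$ for every $p\le1/4$. At $p=0.101$, for example, the fully adaptive ratio rises from about $1.9$ to more than $9.4$. Taking $p<1/(2c)$ gives the next corollary.

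\begin{corollary}
No constants $c,d$ satisfy \eqref{eq:question} for all total functions with finite range.
\end{corollary}

For $p$ close to $1$, our fully adaptive bound does not exceed $2-p$. When the number of rounds is fixed, a second example improves on \eqref{eq:old} for every $p$, because $1/p>2-p$.

\begin{theorem}[Fixed number of rounds]\label{thm:rounds}
For every integer $k\ge1$ there are total functions $f_1,f_2,\ldots$ such that, for every $p\in(0,1)$, we have $\cD^k_{1-p}(f_\ell)\to\infty$ and $\liminf_{\ell\to\infty}\cD^k_{1-p}(f_\ell)/\cR^k_{1-p}(f_\ell)\ge1/p$.
\end{theorem}

\subsubsection{Boolean functions}

The remaining results concern fully adaptive algorithms.

\begin{theorem}[Boolean functions]\label{thm:boolean}
For every partial function $f$ with two output values and every $\delta\in[0,1]$,
\[
\cD_\delta(f)\le72\,\cR_\delta(f)+2.
\]
Conversely, if \eqref{eq:question} holds for all parity functions, then $c\ge16/7$ and $d\ge2$.
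\end{theorem}

For $\delta$ bounded away from $1/2$, a constant factor follows from majority voting and Markov's inequality. The new content of the upper bound is that the factor stays bounded as $\delta\to1/2$.

\subsubsection{Functions with arbitrary range}

\begin{theorem}[Arbitrary range]\label{thm:general}
There is an absolute constant $C$ such that, for every $p\in(0,1)$ and every partial function $f$ on $n$ bits,
\[
\cD_{1-p}(f)\le\frac Cp\,\cR_{1-p}(f)+C\sqrt n.
\]
If $1/p$ is not an integer, the term $C\sqrt n$ can be replaced by a constant that depends only on $p$.
\end{theorem}

Gated search has $O_p(n^{3/2})$ input bits, so for it the additive term is $o(n)$. By Theorem~\ref{thm:gated}, the coefficient $C/p$ is therefore optimal up to an absolute constant in both parts of Theorem~\ref{thm:general}. We do not know whether the additive term can be made an absolute constant.

\subsection{Related work}

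\paragraph{Minimax for expected cost.}
The closest work is~\cite{BPR}. The opposite direction, bounding randomized by distributional complexity, was settled for bounded error by Vereshchagin~\cite{Ver}. The analogous theorem fails for small bias~\cite{BBGM}. The distributional measure is often defined with randomized trees, in which case it is trivially at most $\cR_\delta$; see Suruga~\cite{Sur} for the distinction. The standard conversion to a deterministic tree, used for example in~\cite{BKST}, doubles the error. The ratio of cost to bias that we track in Section~\ref{sec:boolean} also underlies the measure $\mathrm{LR}$ of~\cite{BBGM}.

\paragraph{Randomness from the input.}
Using the input in place of random coins is a familiar idea in derandomization~\cite{GW}. In~\cite{BPR} it closes the gap for ordered search. Our upper bounds apply it to arbitrary functions and distributions. Theorem~\ref{thm:rounds} obstructs it with pointer chasing, the usual tool for round lower bounds~\cite{NW}.

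\paragraph{Exact sampling.}
We use races between coins of unknown bias, as in~\cite{DHKN,GLR}, and a sampler in the spirit of the coverage estimators of~\cite{KLM}. Dividing by an unknown bias, as in Lemma~\ref{lem:thin}, is also a known technique~\cite{NP,PN}. We derive the version we need from a theorem of Holtz, Nazarov, and Peres~\cite{HNP}.

\section{Search problems with a large gap}\label{sec:gap}

Theorem~\ref{thm:gated} follows from the next two propositions, together with $m\lambda\le1/p$ and $\kappa\le1/2$. The parameters are as in that theorem. Omitted proofs are in Appendix~\ref{app:gap}.

\subsection{Randomized gated search on a worst case input}

\begin{proposition}\label{prop:gatedub}
$\cR^k_{1-p}(\gated_{n,m})\le p\lambda n$.
\end{proposition}
\begin{proof}
The algorithm uses one round.
\begin{itemize}
\item With probability $1-p$, output a uniform element of $[m]$.
\item With probability $p$, query each bit of $x$ independently with probability $\lambda$. Output $0$ if no $1$ is seen, and a uniform element of $[m]$ otherwise.
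\end{itemize}
The expected cost is $p\lambda n$. The success probability is $p$ if $x=0$, and at least $(1-p+p\lambda)/m=p$ otherwise.
\end{proof}

\subsection{Deterministic gated search on a random input}

\begin{proposition}\label{prop:gatedlb}
$\cD^k_{1-p}(\gated_{n,m})\ge(\lambda-\kappa mp\lambda^2)\,n-o(n)$.
\end{proposition}

The randomized algorithm inspects $x$ only when it plans to answer $0$. Under the hard distribution, a deterministic algorithm is forced to plan on answering $0$. It sees only zeros until it finds a marked bit, so it has no randomness with which to skip the inspection.

\subsection{A fixed number of rounds}

The input of $f_\ell$ consists of an $\ell\times\ell$ bit matrix and tables $g_1,\ldots,g_{k-1}:\{0,1\}^\ell\to\{0,1\}^\ell$. Let $v_1$ be the vector of row parities of the matrix, and let $v_{j+1}=g_j(v_j)$. The output is $v_k$. The next proposition implies Theorem~\ref{thm:rounds}.

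\begin{proposition}\label{prop:pointer}
For fixed $k$ and $p$, we have $\cR^k_{1-p}(f_\ell)\le p(\ell^2+k\ell)$ and $\cD^k_{1-p}(f_\ell)\ge(1-o(1))\ell^2$.
\end{proposition}

\section{Boolean functions}\label{sec:boolean}

Theorem~\ref{thm:boolean} follows from Propositions~\ref{prop:boolub} and~\ref{prop:parity}. The proofs are in Appendix~\ref{app:boolean}.

\subsection{A query that pays for itself}

We take the outputs of $f$ and of all algorithms to be $\pm1$, replacing giving up by a guess. Fix a distribution $\mu$ on $X$. The \emph{gain} and \emph{cost} of an algorithm $S$ on a subcube $Q$ are
\[
g_Q(S)=\sum_{x\in Q\cap X}\mu(x)f(x)\,\E[S(x)],\qquad
c_Q(S)=\sum_{x\in Q\cap X}\mu(x)\,cost(S,x).
\]
Error at most $\delta$ under $\mu$ is equivalent to total gain at least $\gamma=1-2\delta$.

On every subcube, the better constant output has nonnegative gain. A subcube $Q$ of positive mass is \emph{mixed} if both values of $f$ have conditional probability at least $1/4$ on it. If $Q$ is not mixed, the better constant has gain at least $\mu(Q)/2$.

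\begin{proposition}\label{prop:productive}
Suppose an algorithm $A$ satisfies $f(x)\E[A(x)]\ge\gamma>0$ and $cost(A,x)\le r$ for all $x\in X$, where $r>0$. Let $Q$ be mixed. Then some variable splits $Q$ into halves $B$ and $Q\setminus B$, with $0<\mu(B)\le\mu(Q)/2$, such that some tree $S$ satisfies
\begin{equation}\label{eq:productive}
\mu(Q)+c_B(S)\le\frac{24r}{\gamma}\,g_B(S).
\end{equation}
\end{proposition}

The term $\mu(Q)$ is the cost of querying the variable. So the gain on the lighter half pays both for $S$ and for the query that leads there.

\subsection{Deterministic algorithm on a worst case input distribution}

\begin{proposition}\label{prop:boolub}
$\cD_\delta(f)\le72\,\cR_\delta(f)+2$ for every partial Boolean function $f$ and every $\delta$.
\end{proposition}

The proof confines all randomness to one subcube and shrinks it by repeated queries. Moves into a lighter half have total cost at most $2$. Moves into a heavier half are paid for by \eqref{eq:productive}.

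\subsection{Lower bounds for parity}

\begin{proposition}\label{prop:parity}
Let $\oplus_n$ be the parity of $n\ge2$ bits, and let $\delta=1/2-\epsilon$ with $0<\epsilon<1/100$. Then
\[
\cR_\delta(\oplus_n)\le2\epsilon n,\qquad
\cD_\delta(\oplus_n)\ge\max\Bigl\{2-2^{1-n},\ \bigl(\tfrac{32}7-O(\epsilon+\tfrac1n)\bigr)\epsilon n\Bigr\}.
\]
\end{proposition}

Letting $n\to\infty$ and then $\epsilon\to0$ gives $c\ge16/7$. Taking the limits in the other order gives $d\ge2$.

\section{Functions with arbitrary range}\label{sec:general}

Throughout this section, $A$ succeeds with probability at least $p$ and has expected cost at most $r>0$ on every $x\in X$. Constants in $O(\cdot)$ are absolute. Omitted proofs are in Appendix~\ref{app:general}.

\subsection{Removing long runs on one string}

The main step turns a bound on expected cost into a bound on every run, for a single string $z$ that need not lie in $X$. No success probability is lost.

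\begin{proposition}\label{prop:short}
Let $z\in\{0,1\}^n$. Suppose some distribution $\nu$ on $X$ satisfies $\nu(x_i\ne z_i)\le1/(24r)$ for all $i$. Then there is an algorithm $A'$ that always makes $O(r/p+1)$ queries on $z$, and that has success probability at least $p$ and expected cost $O(r/p+1)$ on every $x\in X$.
\end{proposition}

\subsection{Deterministic algorithm on a worst case input distribution}

\begin{proposition}\label{prop:round}
For every distribution $\mu$ on $X$ and every $\tau\in(0,1]$, there are trees with the following performance under $\mu$:
\begin{enumerate}
\item[(a)] success probability at least $p$ and cost at most $O(r/p+1)+1/\tau+\tau n$;
\item[(b)] success probability at least $p-\tau$ and cost at most $O(r/p+1)+1/\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
A suitable $A$ exists for every $r>\cR_{1-p}(f)$. Part (a) with $\tau=1/\sqrt n$ gives the first claim.

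Now suppose $1/(m+1)<p<1/m$ for an integer $m$. Run $A$ independently $L$ times and list the outputs whose frequency exceeds $1/(m+1)$. The list has at most $m$ entries. By Hoeffding's inequality, it contains $f(x)$ with probability at least $1-\exp\bigl(-2L(p-\frac1{m+1})^2\bigr)$. Hence a uniform entry is correct with probability at least $p'>p$, for some $L$ and $p'$ that depend only on $p$.

Use this procedure with probability $1/L$, and use $A$ otherwise. The cost is at most $2r$ and the success probability is at least $p+\tau$, where $\tau=(p'-p)/L$. Part (b), applied to this algorithm, gives the second claim.
\end{proof}

\begin{thebibliography}{BBGM22}
\bibitem[BBGM22]{BBGM} S. Ben-David, E. Blais, M. G\"o\"os, and G. Maystre. Randomised composition and small-bias minimax. In \emph{FOCS}, pages 624--635, 2022.
\bibitem[BKST24]{BKST} G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. A strong direct sum theorem for distributional query complexity. arXiv:2405.16340.
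\bibitem[BPR20]{BPR} S. Br\^anzei, D. Paparas, and N. Recker. Searching, sorting, and cake cutting in rounds. arXiv:2012.00738.
\bibitem[DHKN17]{DHKN} S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In \emph{STOC}, 2017.
\bibitem[G{\L}R17]{GLR} F. Gon\c{c}alves, K. {\L}atuszy\'nski, and G. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. \emph{Braz. J. Probab. Stat.}, 31, 2017.
\bibitem[GW02]{GW} O. Goldreich and A. Wigderson. Derandomization that is rarely wrong from short advice that is typically good. In \emph{RANDOM}, 2002.
\bibitem[HNP11]{HNP} O. Holtz, F. Nazarov, and Y. Peres. New coins from old, smoothly. \emph{Constr. Approx.}, 33, 2011. arXiv:0808.1936.
\bibitem[KLM89]{KLM} R. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. \emph{J. Algorithms}, 10, 1989.
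\bibitem[NP05]{NP} \c{S}. Nacu and Y. Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 15, 2005.
\bibitem[NW93]{NW} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22, 1993.
\bibitem[PN26]{PN} R. Paes Leme and R. Niazadeh. Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223.
\bibitem[Sur26]{Sur} D. Suruga. Zero-error expectation equals amortized query complexity. arXiv:2608.04152.
\bibitem[Ver98]{Ver} N. Vereshchagin. Randomized Boolean decision trees: several remarks. \emph{Theoret. Comput. Sci.}, 207(2):329--342, 1998.
\bibitem[Yao77]{Yao} A. Yao. Probabilistic computations: toward a unified measure of complexity. In \emph{FOCS}, 1977.
\end{thebibliography}

\appendix
\section*{Roadmap to the appendix}
Appendices~\ref{app:gap}, \ref{app:boolean}, and~\ref{app:general} prove the propositions of Sections~\ref{sec:gap}, \ref{sec:boolean}, and~\ref{sec:general}, in that order. Appendix~\ref{app:folklore} proves two standard facts.

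\section{Appendix: Search problems with a large gap}\label{app:gap}

\begin{proof}[Proof of Proposition~\ref{prop:gatedlb}]
Let $\eta=2/\sqrt n$ and $u=m(p-2\eta)$, so that $0<u<1$ for large $n$. With probability $1-u$, the input is $(0,0)$. Otherwise $x$ and $y$ each contain a single $1$, at independent uniform positions. Let $T$ be a $k$-round tree with success probability at least $p$ and cost $c$. We may assume $c\le n$.

\paragraph{The search in $y$ rarely succeeds.}
Let $E$ be the event that $T$ finds the $1$ of $y$. Condition on $x=e_i$, and suppose $T$ reads $\ell$ positions of $y$ on input $(e_i,0)$. Then $E$ has probability $\ell/(mN)$, while the expected cost is at least $\sum_{j=1}^{\ell}\bigl(1-\frac{j-1}{mN}\bigr)\ge\ell/2$. Averaging gives $\Pr[E]\le2c/(mN)\le\eta$. Outside $E$, the run on $(x,y)$ equals the run on $(x,0)$. Therefore
\begin{equation}\label{eq:noy}
\Pr[T(x,0)=\gated_{n,m}(x,y)]\ge p-\eta.
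\end{equation}

\paragraph{Success probability.}
Given any $x\ne0$, the correct answer is uniform on $[m]$. If $T(0,0)\ne0$, the left side of \eqref{eq:noy} would be at most $u/m=p-2\eta$. So $T(0,0)=0$.

Let $t_jn$ be the number of positions of $x$ read in round $j$ on input $(0,0)$, and let $t=\sum_jt_j$. If the $1$ of $x$ avoids all these positions, then $T(x,0)=0$, which is wrong. Thus $p-\eta\le1-u+ut/m$, which gives $t\ge\lambda-o(1)$.

\paragraph{Expected number of queries.}
The first $j-1$ rounds return only zeros with probability at least $1-u\sum_{i<j}t_i-\eta$. By Cauchy--Schwarz, $\sum_{i<j}t_it_j\le\kappa t^2$. Since $u\le mp$,
\[
\frac cn\ge\sum_jt_j\Bigl(1-u\sum_{i<j}t_i-\eta\Bigr)\ge t-\kappa mp\,t^2-\eta.
\]
The right side is increasing on $[0,1]$ because $2\kappa mp\le1$. Substituting $t\ge\lambda-o(1)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pointer}]
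The randomized algorithm gives up with probability $1-p$. Otherwise it reads the matrix and then follows one pointer per round.

For the lower bound, use the uniform distribution and let $s=\lceil\sqrt\ell\rceil$. Consider a $k$-round tree of cost less than $\ell(\ell-s)$. Its first round is fixed, so that round leaves at least $s$ rows incompletely read. Stop the tree before any round that would take it beyond $\ell^3$ queries. By Markov's inequality, this changes the output with probability at most $1/\ell$.

Let $E_0$ be the sure event. For $1\le j<k$, let $E_j$ be the event that no bit of $g_j(v_j)$ is read in rounds $1,\ldots,j+1$. Let $F_j$ consist of the answers in rounds $1,\ldots,j$ and, if $j\ge2$, the matrix and the tables $g_1,\ldots,g_{j-2}$. Then $F_j$ determines whether $E_{j-1}$ holds. When it holds, $v_j$ takes each value with conditional probability at most $2^{-s}$. For $j=1$ this is due to the incomplete rows, and for $j\ge2$ the entry $g_{j-1}(v_{j-1})$ is still uniform.

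For $j<k$, the data $F_j$ determines all queries through round $j+1$, so $\Pr[E_{j-1}\setminus E_j]\le\ell^32^{-s}$. Also $F_k$ determines the output. The success probability of the original tree is therefore at most $1/\ell+k\ell^32^{-s}$, which is less than $p$ for large $\ell$.
\end{proof}

\section{Appendix: Boolean functions}\label{app:boolean}

\subsection{Upper bound}

\begin{proof}[Proof of Proposition~\ref{prop:productive}]
Draw $T$ from $A$. For $x,z\in X$, define
\[
a(x)=\E[T(x)],\qquad s(x,z)=\Pr[T(x)\ne T(z)],\qquad w_i(z)=\Pr[T\text{ reads $i$ on }z].
\]
Then $\sum_iw_i(z)\le r$. If $f(x)\ne f(z)$, then $a(x)$ and $a(z)$ have opposite signs, so
\begin{equation}\label{eq:opposite}
s(x,z)\ge|a(x)-a(z)|/2\ge|a(z)|/2>0.
\end{equation}

\paragraph{Choosing the variable.}
For each $i$, let $B_i$ be the lighter of $Q\cap\{x_i=0\}$ and $Q\cap\{x_i=1\}$, with ties broken arbitrarily. Let $x,z\in Q\cap X$. If $T(x)\ne T(z)$, the two runs separate at some variable $i$. Both runs read $i$, and one of $x,z$ lies in $B_i$. Hence
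\[
s(x,z)\le\sum_iw_i(z)\mathbf1[x\in B_i]+\sum_iw_i(x)\mathbf1[z\in B_i].
\]
Draw $x,z$ independently from $\mu$ conditioned on $Q$. Since $Q$ is mixed, $\Pr[f(x)\ne f(z)]\ge3/8$. On this event, divide the last inequality by $s(x,z)$, and take expectations. By symmetry,
\[
\frac38\le2\,\E_z\sum_iw_i(z)Y_i(z),\qquad\text{where }
Y_i(z)=\frac1{\mu(Q)}\sum_{\substack{x\in B_i\cap X\\ f(x)\ne f(z)}}\frac{\mu(x)}{s(x,z)}.
\]
So we can fix $z\in X$ and $i$ with $Y_i(z)\ge3/(16r)$. Let $B=B_i$, which has positive mass, and let $\alpha=|a(z)|/2$. By \eqref{eq:opposite},
\begin{equation}\label{eq:M}
M:=\sum_{x\in B\cap X}\frac{\mu(x)}{\alpha+s(x,z)}\ \ge\ \frac{\mu(Q)Y_i(z)}2\ \ge\ \frac{3\mu(Q)}{32r}.
\end{equation}

\paragraph{Choosing the tree.}
Let $A^z$ repeat the following step until it halts.
\begin{itemize}
\item With probability $\alpha/(1+\alpha)$, halt and output $f(z)$.
\item Otherwise run a fresh tree $T$ from $A$ on the input $x$. If $T(x)\ne T(z)$, halt and output $T(x)$.
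\end{itemize}
One step halts with probability $(\alpha+s(x,z))/(1+\alpha)$ and has expected cost at most $r/(1+\alpha)$. Its contribution to the expected output is
\[
\frac{\alpha f(z)+(a(x)-a(z))/2}{1+\alpha}=\frac{a(x)}{2(1+\alpha)}.
\]
Summing over steps gives
\[
\E[A^z(x)]=\frac{a(x)}{2(\alpha+s(x,z))},\qquad cost(A^z,x)\le\frac r{\alpha+s(x,z)}.
\]
Thus $g_B(A^z)\ge\gamma M/2$ and $c_B(A^z)\le rM$. Together with \eqref{eq:M},
\[
\mu(Q)+c_B(A^z)\le12rM\le\frac{24r}\gamma\,g_B(A^z).
\]
By averaging, some tree $S$ in the support of $A^z$ satisfies \eqref{eq:productive}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boolub}]
If $\delta\ge1/2$, a constant output suffices. Otherwise fix $\mu$ and $r>\cR_\delta(f)$. Let $A$ have error at most $\delta$ and cost at most $r$ on every input, and let $\gamma=1-2\delta$.

If $\gamma\ge1/4$, Lemma~\ref{lem:maj} gives an algorithm with cost at most $9r$ and error at most $2\delta/3$. A tree drawn from it has error at most $\delta$ under $\mu$ with probability at least $1/3$. One such tree has cost at most $27r$.

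From now on assume $\gamma<1/4$. We grow a path of queries from the root to a subcube $Q$ of positive mass. Each query is supplied by Proposition~\ref{prop:productive}, always applied to the original algorithm $A$. The path continues into one half, and the other half becomes a \emph{side}. A step is \emph{light} if the path continues into $B$, and \emph{heavy} otherwise. We maintain two objects.
\begin{itemize}
\item A \emph{plan} assigns a tree to each side and a randomized algorithm to $Q$. Their total gain is at least $2\gamma$ and their total cost is at most $48r$.
\item Each heavy step stores its tree $S$ from \eqref{eq:productive} as a \emph{spare} for its side $B$. The spares have total gain $\sigma<\gamma$.
\end{itemize}
Initially the path is empty, and Lemma~\ref{lem:maj} provides the plan.

A query on the path costs the mass of the subcube in which it is made. That mass at least halves after each light step, so the light steps cost at most $2$ in total. By \eqref{eq:productive}, the heavy steps and the spares together cost at most $24r\sigma/\gamma$.

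We repeatedly apply the first of the following cases that holds. In Cases 2--4, $B$ and $S$ come from Proposition~\ref{prop:productive} applied to $Q$.

\paragraph{Case 1: $Q$ is not mixed.}
Output the better constant on $Q$. Let $G$ be the gain of the plan on the sides, so $G+\mu(Q)\ge2\gamma$. On the sides, use the planned trees if $G\ge0$, and the better constants otherwise. The resulting tree has gain at least $\max\{G,0\}+\mu(Q)/2\ge\gamma$ and cost at most $2+24r+48r$. We stop.

\paragraph{Case 2: $g_B(S)\ge2\gamma$.}
Take a light step into $B$ and replace the entire plan. On every side, plan the better constant. On $B$, run $S$ with probability $2\gamma/g_B(S)$, and output a uniform sign otherwise. The new plan has gain at least $2\gamma$, and cost at most $48r$ by \eqref{eq:productive}. The spares are unchanged.

\paragraph{Case 3: $\sigma+g_B(S)\ge\gamma$.}
Query the variable. Use $S$ on $B$, the spares on their sides, and the better constants elsewhere. The gain is at least $\gamma$. Since $\sigma+g_B(S)<3\gamma$, the cost is at most $2+72r$. We stop.

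\paragraph{Case 4: $\sigma+g_B(S)<\gamma$.}
Query the variable and assign the algorithm planned for $Q$ to both halves. By Lemma~\ref{lem:lp}, we can modify this pair of algorithms so that one is deterministic, without lowering the total gain or raising the total cost. The half with that algorithm becomes a side, and the path continues into the other half. If this step is heavy, store $S$ as a spare. Both invariants are preserved.

\medskip
Every step fixes a new variable, and a single point is not mixed. So the process stops, with a tree of gain at least $\gamma$ and cost at most $72r+2$. Finally, let $r$ decrease to $\cR_\delta(f)$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
The randomized algorithm reads everything with probability $2\epsilon$, and guesses uniformly otherwise.

Under the uniform distribution, a tree with success probability above $1/2$ has a leaf at depth $n$. The path to that leaf alone costs $\sum_{j<n}2^{-j}=2-2^{1-n}$.

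For the last bound, let $b=3\epsilon/7$ and $\xi=\epsilon+1/n$. Give Hamming weights $0,1,2$ the probabilities $2/5-b$, $1/2+b$, $1/10$, uniformly within each weight. Each string of weight $2$ then has mass $1/(5n(n-1))$.

Let $T$ have success probability at least $1/2+\epsilon$ and cost $c$. We may assume that $T$ never gives up and that $c\le5\epsilon n$. The set $P$ of positions read on the zero string then has size at most $15\epsilon n$.

For $i\in P$, let $B_i$ be the set of inputs on which the first $1$ found is at $i$. Within the support, $B_i$ consists of $e_i$ and between $n-|P|$ and $n-1$ strings of weight $2$. Let $s_in$ be the number of queries made on $e_i$ after position $i$, so $s_i\in[0,1]$. Define $Z=\sum_{i\in P}(1+3s_i/5)$.

\paragraph{Expected number of queries.}
Each node on the path of the zero string is reached with probability $1-O(\epsilon)$. The later queries on $e_i$ cost at least $s_i/2$. The $j$-th of them is also made by at least $n-|P|-j+1$ strings of weight $2$. These strings add at least $(s_i-s_i^2/2)/5-O(\epsilon)\ge s_i/10-O(\epsilon)$ to the cost. Hence $c\ge(1-O(\xi))Z$.

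\paragraph{Success probability.}
If $T$ is correct on $e_i$, it is correct on at most $s_in$ strings of weight $2$ in $B_i$. If not, it is correct on mass at most $1/(5n)$ in $B_i$. Either way, the correct mass in $B_i$ is at most $(1/2+s_i/5+O(\xi))/n$.

Outside the sets $B_i$, the output of $T$ is the constant $T(0)$. We compare $T$ with this constant. The constant ``odd'' has success probability $1/2+b$, and is correct on mass at least $1/(2n)$ in each $B_i$. If $T(0)$ is ``odd'', then
\[
\epsilon-b\le\frac1n\sum_{i\in P}\Bigl(\frac{s_i}5+O(\xi)\Bigr)\le\Bigl(\frac18+O(\xi)\Bigr)\frac Zn.
\]
The constant ``even'' has success probability $1/2-b$, and is correct on mass at least $(1/5-O(\xi))/n$ in each $B_i$. If $T(0)$ is ``even'', then
\[
\epsilon+b\le\frac1n\sum_{i\in P}\Bigl(\frac3{10}+\frac{s_i}5+O(\xi)\Bigr)\le\Bigl(\frac5{16}+O(\xi)\Bigr)\frac Zn.
\]
Both cases give $Z\ge(32/7-O(\xi))\epsilon n$.
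\end{proof}

\section{Appendix: Functions with arbitrary range}\label{app:general}

\subsection{Upper bound}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
By flipping variables, assume $z=0$. For a tree $T$, let $P_T$ be the sequence of variables that it reads on $0$, and let $a_T=T(0)$. Let $H_T(x)$ indicate that $x$ has a $1$ in $P_T$. If $H_T(x)=0$, then $T(x)=a_T$.

\paragraph{Step 1: a coin built from the input.}
Draw $T$ from $A$. If $\E|P_T|\le2r$, set $t=\infty$. Otherwise choose a real $t$ with $\E\min\{|P_T|,t\}=2r$. Let $P'_T$ be the longest prefix of $P_T$ of length at most $t$. Define
\[
\beta_0=\Pr[|P_T|>t],\qquad h(x)=\Pr[x\text{ has a $1$ in }P'_T],\qquad w_i=\Pr[i\in P'_T].
\]
Then $\sum_iw_i\le2r$ and $h(x)\le\sum_iw_ix_i$. We claim that
\begin{equation}\label{eq:beta}
\beta_0\le2h(x)\quad\text{for all }x\in X,\qquad\text{and}\qquad\beta_0\le1/6.
\end{equation}
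This is trivial if $t=\infty$. Otherwise, if $x$ has no $1$ in $P'_T$, then $T$ makes at least $\min\{|P_T|,t\}$ queries on $x$. Hence $2r\le r+t\,h(x)$, and so $t\beta_0\le2r\le2t\,h(x)$. Averaging over $\nu$ gives $\beta_0\le4r/(24r)=1/6$.

One \emph{flip} consists of $\lceil24r/p\rceil$ independent trials. Each trial reads variable $i$ with probability $w_i/(2r)$, and reads nothing with the remaining probability. The flip is heads if a $1$ is seen. On input $0$ it is always tails. On input $x$, its probability of heads is
\begin{equation}\label{eq:u}
u(x)\ge1-e^{-12h(x)/p}\ge\min\{1/2,\ 6h(x)/p\}.
\end{equation}

\paragraph{Step 2: the trees with $|P_T|>t$.}
By \eqref{eq:beta} and \eqref{eq:u}, $u(x)\ge3\beta_0$ for all $x\in X$. So the procedure $\textsc{Thin}(\beta_0)$ of Lemma~\ref{lem:thin}, run with this coin, accepts with probability exactly $\beta_0$.

The algorithm $A'$ begins with $\textsc{Thin}(\beta_0)$. On acceptance, it runs $A$ conditioned on $|P_T|>t$. Let $B$ be $A$ conditioned on $|P_T|\le t$. On rejection, $A'$ runs a simulation of $B$, described below, that is correct at least as often as $B$ on every $x\in X$. Thus $A'$ succeeds with probability at least $p$. Note that $\E_B|P_T|\le3r$ and $cost(B,x)\le2r$ for $x\in X$.

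\paragraph{Step 3: grouping by output.}
Call an output $a$ \emph{common} if $q_a=\Pr_B[a_T=a]$ is positive and $\E_B[\,|P_T|\mid a_T=a]\le36r/p$. Call a tree of $B$ \emph{rare} if $a_T$ is not common. Since $\E_B|P_T|\le3r$, we have $\beta:=\Pr_B[T\text{ is rare}]\le p/12$.

Suppose $f(x)$ is not common. A tree of $A$ can be correct on $x$ only if $|P_T|>t$, or $T$ is rare, or $x$ has a $1$ in $P'_T$. So $p\le\beta_0+\beta+h(x)\le3h(x)+p/12$. By \eqref{eq:u},
\begin{equation}\label{eq:rare}
u(x)\ge1/2\ge6\beta\qquad\text{whenever $f(x)$ is not common.}
\end{equation}

For common $a$, let $B_a$ draw from $B$ conditioned on $a_T=a$ with probability $1-\beta$, and from $B$ conditioned on being rare with probability $\beta$. Then $B$ is the mixture of the $B_a$ with weights $q_a/(1-\beta)$. We choose $a$ with these weights and simulate $B_a$.

We have $\E_{B_a}|P_T|\le39r/p$. Let $\Lambda=\lceil234r/p\rceil$, and call $T$ \emph{plain} if $a_T=a$ and $|P_T|\le\Lambda$. Let $\pi$ be the restriction of $B_a$ to trees that are not plain, and let $|\pi|$ be its total mass. Put $j_T=1+\lfloor|P_T|/\Lambda\rfloor$. Then
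\begin{equation}\label{eq:room}
|\pi|\le\tfrac1{12}+\tfrac16=\tfrac14,\qquad\sum_T\pi(T)j_T\le|\pi|+\tfrac16<\tfrac12.
\end{equation}

\paragraph{Step 4: the block test for a tree $T$.}
Split $P_T$ into $j_T$ blocks of size at most $\Lambda$, arranged in a cycle. Read a uniform block, and reject if it has no $1$. Otherwise read the following blocks until reaching one with a $1$, possibly the starting block again. If that block is at distance $g\in[j_T]$, accept with probability $g/j_T$.

If $H_T(x)=1$, the distances $g$ sum to $j_T$ over the starting blocks that contain a $1$. So the test accepts with probability exactly $H_T(x)/j_T$, and it reads at most two blocks in expectation.

\paragraph{Step 5: simulating $B_a$.}
Draw $T'$ from $B_a$ conditioned on being plain, and read $P_{T'}$. The mixture $(1-|\pi|)T'+\pi$ averages to $B_a$ over the choice of $T'$. If a $1$ was seen, run this mixture.

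Otherwise $T'(x)=a$. Writing $[b]$ for the point mass at output $b$, the mixture has output distribution
\begin{equation}\label{eq:target}
[a]+\sum_T\pi(T)H_T(x)\bigl([T(x)]-[a]\bigr)+\beta\,\E_{T\text{ rare}}\Bigl[(1-H_T(x))\bigl([a_T]-[a]\bigr)\Bigr].
\end{equation}
The last term is absent if $\beta=0$. We choose at most one of the following actions, which is possible by \eqref{eq:room}.
\begin{itemize}
\item For each $T$, with probability $\pi(T)j_T$, perform the block test for $T$. On acceptance, run $T$ and return its output.
\item With probability $1/2$, perform $\textsc{Thin}(2\beta)$. On acceptance, run a tree $T$ drawn from $B$ conditioned on being rare. Return $a_T$ if it sees no $1$.
\end{itemize}
In all other cases, return $a$.

\paragraph{Success probability.}
The resulting distribution is \eqref{eq:target}, except that the coefficient $\beta$ is replaced by half the acceptance probability of $\textsc{Thin}(2\beta)$. This number is at most $\beta$. If $f(x)$ is not common, it equals $\beta$ by \eqref{eq:rare}, and the simulation is exact. If $f(x)$ is common, the change only moves probability from outputs that are not common to $a$. This cannot lower the probability of $f(x)$.

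\paragraph{Expected number of queries.}
Let $x\in X$. The trees with $|P_T|>t$ contribute at most $r$. The simulation runs each tree of $B$ with at most twice its probability under $B$, which contributes at most $4r$. The other queries come from $O(1)$ flips in expectation, the set $P_{T'}$, and at most one block test. The total is $O(r/p+1)$.

On input $0$, every call to $\textsc{Thin}$ rejects after one flip, and a block test rejects after one block. So every run on $0$ makes $O(r/p+1)$ queries.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
We first build an algorithm that uses randomness only after reaching a subcube of mass at most $\tau$.

\paragraph{Step 1.}
Start with the whole cube. While some leaf can be split by a variable into two halves, each of mass greater than $\tau$, split it. The resulting tree has at most $1/\tau$ leaves, and hence depth at most $1/\tau$. For each leaf $Q$ there is a string $z$ such that
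\begin{equation}\label{eq:small}
\mu(Q\cap\{x_i\ne z_i\})\le\tau\qquad\text{for all }i.
\end{equation}
We treat each leaf $Q$ separately, starting with $Q'=Q$.

\paragraph{Step 2.}
While some $i$ has $\mu(Q'\cap\{x_i\ne z_i\})>\mu(Q')/(24r)$, query $i$. Assign $A$ to the half $x_i\ne z_i$, and let $Q'$ be the other half. Each query costs at most $24r$ times the mass that it removes, so these queries cost at most $24r\mu(Q)$ in total.

\paragraph{Step 3.}
If $\mu(Q')=0$, label $Q'$ arbitrarily. Otherwise apply Proposition~\ref{prop:short}, with $\nu$ equal to $\mu$ conditioned on $Q'$. By Lemma~\ref{lem:lp}, some mixture of at most two trees from the support of $A'$ has success probability at least $p$ and cost $O(r/p+1)$ under $\nu$.

These trees read $O(r/p+1)$ variables on $z$. Query those variables one at a time. At the first disagreement with $z$, run the mixture. On the subcube with no disagreement, both trees are constant, and we output the better of their two answers. This is at least as successful as the mixture.

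\paragraph{Rounding.}
The whole algorithm has success probability at least $p$ and cost at most $O(r/p+1)+1/\tau$. It uses randomness only after reaching one of several disjoint subcubes, each of mass at most $\tau$ by \eqref{eq:small}. By Lemma~\ref{lem:lp}, we can make it deterministic on all but at most one of them.

Reading the entire input on the remaining subcube adds at most $\tau n$ to the cost, which proves (a). Giving up there loses at most $\tau$ in success probability, which proves (b).
\end{proof}

\subsection{A lemma on exact sampling}

We use the following consequence of~\cite[Theorem 8]{HNP}. Let $\psi:[0,1]\to(0,1)$ be three times continuously differentiable. Given a coin with unknown heads probability $s\in[0,1]$ and a fair coin, one can simulate a coin with heads probability $\psi(s)$. The probability of needing more than $j$ flips is $O(j^{-5/4})$, uniformly in $s$. In particular, the expected number of flips is bounded by a constant $C_\psi$.

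\begin{lemma}\label{lem:thin}
For each $\beta\in[0,1]$ there is a procedure $\textsc{Thin}(\beta)$ that flips a coin with unknown heads probability $u\in[0,1]$ and has the following properties.
\begin{itemize}
\item It rejects immediately if its first flip is tails.
\item It accepts with probability at most $\beta$, and exactly $\beta$ if $u\ge3\beta$.
\item Its expected number of flips is bounded by an absolute constant.
\end{itemize}
\end{lemma}
\begin{proof}
If $\beta=0$, always reject. Otherwise fix a smooth function $\chi$ on $[0,1]$ with $\chi(s)=s$ for $s\le1/2$ and $0\le\chi(s)\le\min\{s,3/5\}$ everywhere. Let $\psi(s)=1/(3(1-\chi(s)))\in(0,1)$.

Consider the following race. Repeatedly, return heads with probability $3\beta/(1+3\beta)$; otherwise flip the given coin, and return tails if it shows heads. The race returns heads with probability $s=3\beta/(3\beta+u)$. It uses $1/(3\beta+u)$ flips in expectation.

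The procedure flips the given coin once and rejects on tails. Otherwise it uses independent races to produce one $s$-coin and one $\psi(s)$-coin, and accepts if both show heads. If $u=0$, it always rejects. If $u>0$, it accepts with probability
\[
u\,s\,\psi(s)\le\frac{us}{3(1-s)}=\beta.
\]
Equality holds when $s\le1/2$, that is, when $u\ge3\beta$. By Wald's identity, the expected number of flips is at most $1+u(1+C_\psi)/(3\beta+u)\le2+C_\psi$.
\end{proof}

\section{Folklore lemmas}\label{app:folklore}

\begin{lemma}\label{lem:lp}
Fix $\mu$, and assign a randomized algorithm to each of $s$ disjoint subcubes. The trees in their supports can be reweighted so that the total success probability under $\mu$ does not decrease, the total cost does not increase, and at most one algorithm remains randomized. That algorithm is a mixture of two trees.
\end{lemma}
\begin{proof}
Minimize the total cost over nonnegative weights, subject to $s$ normalization constraints and one constraint on the success probability. A basic optimal solution has at most $s+1$ nonzero weights, and each subcube needs at least one.
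\end{proof}

\begin{lemma}\label{lem:maj}
Suppose an algorithm for a Boolean function has error at most $\delta=(1-\gamma)/2\le1/2$ and cost at most $r$ on every input. Two levels of majority of three have cost at most $9r$. The resulting error is at most $(1-2\gamma)/2$ if $\gamma\le1/4$, and at most $2\delta/3$ if $\gamma\ge1/4$.
\end{lemma}
\begin{proof}
One level maps bias $\gamma$ to $\phi(\gamma)=\gamma(3-\gamma^2)/2$. The function $\phi\circ\phi$ is increasing and concave on $[0,1]$, fixes $0$ and $1$, and exceeds $1/2$ at $1/4$. So it lies above the two chords that join $(1/4,1/2)$ to $(0,0)$ and to $(1,1)$. These chords give the two bounds.
\end{proof}

\end{document}
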